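# The Number of One Versus All Queries Needed for $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A *one versus all* query on a finite metric space returns the distances from one point to all the others. It is known that $O(k)$ such queries suffice to approximate the $k$-median objective within a constant factor. We determine the exact trade-off between the two constants. For every $c>2$, the number of queries needed to partition the points into $k$ clusters of cost at most $c$ times the optimum is
$$\Big(1+\frac{2e^{-c/2}}{c-2}+o(1)\Big)k .$$
Above this threshold, sampling by distance and then discarding landmarks succeeds with probability $1-\exp(-\Omega(k))$. Below it every algorithm fails, whatever its running time, already on instances with $O(k)$ points. We also show that approximation-stable instances with large clusters, for which Voevodski et al. use $4k$ queries, need $k+\Theta(\log k)$.

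## 1 Introduction

When distances are obtained by searching a database, the cost of clustering is largely the number of searches. Voevodski, Balcan, Röglin, Teng and Xia [14] model a search as a one versus all query, and call the queried points *landmarks*. They show that $4k$ landmarks suffice to recover a target clustering if the instance is approximation-stable for the $k$-median objective and the target clusters are large.

About $k$ queries are needed even for perfectly separated clusters. The constant in an $O(k)$ bound is therefore the whole overhead of the method. In this work we ask what that constant has to be: how good a clustering can one get with $4k$ queries, or $1.1k$, or exactly $k$?

Our main contribution is an exact answer for the $k$-median objective. For $c>2$ let
$$\beta(c)=1+\frac{2e^{-c/2}}{c-2}.$$
We prove that $\beta k$ queries suffice for a $c$-approximation when $\beta>\beta(c)$ (Theorem 2), and that they do not suffice for any algorithm when $\beta<\beta(c)$ (Theorem 7).

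| approximation factor $c$ | 2.22 | 2.5 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| queries per cluster $\beta(c)$ | 4.00 | 2.15 | 1.45 | 1.14 | 1.02 |

The optimal way to select landmarks turns out to be the familiar one, which picks each with probability proportional to its distance from the earlier ones. This rule keeps a single number per point. An arbitrary algorithm may also inspect the distance vectors, query points that look like medians, and group the unexplored points in any way. Our lower bound shows that none of this helps in the worst case.

We also give a lower bound for every finite budget (Theorem 8). In particular, no algorithm with exactly $k$ queries has expected ratio below $(2-o(1))\ln k$. Finally, we return to the assumptions of [14]. A small change to their selection procedure reduces the number of queries to $k+O(\log k)$, and the logarithmic term is necessary (Theorem 12).

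**Related Work:** Sampling by distance is due to Arthur and Vassilvitskii [2] and Ostrovsky et al. [12]. With $k$ samples it gives an $O(\log k)$-approximation [2], and it is observed in [14] that this takes $k$ one versus all queries. With $\beta k$ samples, all kept as centers, the factor becomes constant [1, 15, 10].

The closest work is that of Kaplan and Naori [8]. They determine the exact worst-case expected ratio of this rule for metric $k$-median, for any number of extra centers. Reddy [13] determines the leading constant for $k$-means with $k$ centers. The expected performance of the rule is thus known, and we do not claim it. Our upper bound differs in returning only $k$ clusters and in failing with exponentially small probability. Its proof borrows the "analysis coin" that Kaplan, Naori and Raz [9] use for online facility location.

The lower bounds in [2, 10, 8] concern this one rule. To our knowledge, the bounds known for arbitrary algorithms fix only the order of magnitude, such as $\Omega(nk)$ pairwise queries [11] or $\Omega(k)$ queries to a strong oracle [5]. Our hard instance starts from the idea behind the examples in [10, 8], in which one part of the data absorbs samples that are needed elsewhere. Grunau and Rozhoň [6] use a related idea for clustering with outliers. To obtain the exact constant against all algorithms, we make the absorbing part indistinguishable from the undiscovered clusters and hide its medians among decoys.

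## 2 Preliminaries

Let $S$ be a set of $n$ points with an unknown metric $d$. A query at $x\in S$ returns $d(x,y)$ for every $y\in S$. Algorithms may be randomized and adaptive, and they learn about $d$ only through queries.

A *$k$-clustering* is a partition $C$ of $S$ into at most $k$ sets. Its cost is
$$\Phi(C)=\sum_{i}\ \min_{y\in S}\sum_{x\in C_i}d(x,y).$$
The algorithm has to output the partition, but need not name the medians. All our results also hold if each median must lie in its own cluster. We fix an optimal $k$-clustering $C^*$ with its medians, and write OPT for its cost. As in [14], the *weight* $w(x)$ is the distance from $x$ to its median in $C^*$. We put $w(A)=\sum_{x\in A}w(x)$.

**Definition 1.** *$Q_c(k)$ is the least $q$ for which some algorithm making at most $q$ queries returns, on every instance, a $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ with probability at least $1/2$.*

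Theorems 2 and 7 together show that $Q_c(k)/k\to\beta(c)$. It is convenient to write $c=2(1+\lambda)$, so that
$$\beta(c)=1+\frac1{\lambda e^{1+\lambda}} .$$
This function is continuous and decreasing. We write $W$ for the inverse of $\lambda\mapsto\lambda e^\lambda$ on $[0,\infty)$.

Two clusterings are *$\epsilon$-close* if they disagree on fewer than $\epsilon n$ points under the best matching of their clusters. An instance has the *$(c,\epsilon)$-property* of Balcan et al. [4] if every $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ is $\epsilon$-close to the target clustering.

## 3 Clustering Above the Threshold

---
**Algorithm 1** Sample-and-Prune$(S,k,q)$

1. Query an arbitrary point $l$ and set $L=\{l\}$.
2. Repeat $q-1$ times, or until $L=S$: pick $x$ with probability proportional to $D(x)=\min_{l\in L}d(x,l)$, query $x$, and add it to $L$.
3. Find a set $L'\subseteq L$ of at most $k$ landmarks that minimizes $\sum_{x\in S}\min_{l\in L'}d(x,l)$.
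4. Return the clustering that assigns each point to its nearest landmark in $L'$.

---

Algorithm 1 makes at most $q$ queries, and needs to know neither $c$ nor OPT. Step 3 uses only distances that have already been queried. We implement it by exhaustive search, in time $2^{O(q)}n$. Proposition 6 gives a polynomial-time substitute.

**Theorem 2.** *Fix $c>2$ and $\beta>\beta(c)$. For all sufficiently large $k$ and every instance, Sample-and-Prune with $q=\lfloor\beta k\rfloor$ returns a $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ with probability $1-\exp(-\Omega(k))$. The constants depend only on $c$ and $\beta$.*

In particular, under the $(c,\epsilon)$-property the output is $\epsilon$-close to the target, whatever the cluster sizes.

We first set up the quantities used in the proof. If $\mathrm{OPT}=0$ then $n\le k$ and every point is queried, so assume $\mathrm{OPT}>0$. Choose $0<\lambda<c/2-1$ such that $\beta_0=1+1/(\lambda e^{1+\lambda})$ is less than $\beta$. Then choose $\eta\in(0,1/2)$ with
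$$\frac{(1+\lambda)(2+\eta)}{1-\eta}\le c\qquad\text{and}\qquad(1+2\eta)\beta_0<(1-2\eta)\beta. \tag{1}$$

A single optimal cluster may carry most of the cost, which would prevent concentration. We therefore split the clusters into *cells*. Go through the points of each optimal cluster, adding them to the current cell. If a point would raise the weight of that cell above $\mathrm{OPT}/(\eta k)$, end the cell, make the point a cell by itself, and start a new cell. This happens fewer than $\eta k$ times in total. We obtain $m\le(1+2\eta)k$ nonempty cells, each of which is a single point or has weight at most $\mathrm{OPT}/(\eta k)$.

For a cell $A$, let $\rho_A$ be the current distance from the median of its optimal cluster to $L$. For $x\in A$ define
$$g(x)=\begin{cases}\max\{\rho_A-w(x),0\}&\text{if } w(x)\le w(A)/(\eta|A|),\\ 0&\text{otherwise,}\end{cases}$$
and let $G_A=\sum_{x\in A}g(x)$. The triangle inequality gives $g(x)\le D(x)$. Within a cell, $g(x)$ is a nonincreasing function of $w(x)$. It also never increases as landmarks are added.

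After step 1 all cells are *open*. When a point $x$ of an open cell $A$ is sampled, we toss a coin, used only in the analysis, and with probability $g(x)/D(x)$ declare that $x$ *closes* $A$. The *charge* of $A$ is $2w(A)$ while it is open, and $|A|w(x)+w(A)$ after $x$ closes it. Let $Z$ be the total charge, and let $G$ be the sum of $G_A$ over the open cells. Initially $Z=2\,\mathrm{OPT}$.

The proof has three parts. We show that $G+Z$ bounds the cost, that $Z$ stays below about $2\,\mathrm{OPT}$, and that about $\beta_0k$ samples bring $G$ down to about $2\lambda\,\mathrm{OPT}$.

**Lemma 3.** *At all times there is a set $L'\subseteq L$ with $|L'|\le k$ and*
$$\sum_{x}D(x)\le\sum_x\min_{l\in L'}d(x,l)\le\frac{G+Z}{1-\eta}.$$

*Proof.* Let $L'$ contain a nearest landmark to each optimal median. The first inequality is immediate. A cell $A$ contributes at most $|A|\rho_A+w(A)$ to the middle sum.

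If $A$ was closed by $x$, then $\rho_A\le w(x)$, so this contribution is at most the charge of $A$.

Suppose $A$ is open. By Markov's inequality, at least $(1-\eta)|A|$ of its points satisfy $w(x)\le w(A)/(\eta|A|)$. Their average weight is at most $w(A)/|A|$. Hence $G_A\ge(1-\eta)(|A|\rho_A-w(A))$, and the contribution of $A$ is at most $G_A/(1-\eta)+2w(A)$. □

Let $\bar Z=(2+\eta)\mathrm{OPT}$.

**Lemma 4.** *With probability at least $1-\exp(-2\eta^5k)$, we have $Z\le\bar Z$ throughout the run.*

*Proof.* The total charge changes only when a cell closes. Condition on the past and on the event that $A$ closes in the current iteration. The closing point $x$ is then distributed on $A$ in proportion to $g$. Since $g$ is nonincreasing in $w$, we have $\mathrm E[w(x)]\le w(A)/|A|$. So the change $|A|w(x)-w(A)$ in $Z$ has nonpositive mean.

This change lies in an interval of length $r_A$, where $r_A=0$ if $|A|=1$ and $r_A=w(A)/\eta$ otherwise. By the construction of the cells,
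$$\sum_A r_A^2\le R:=\frac{\mathrm{OPT}^2}{\eta^3k}.$$
By Hoeffding's lemma, for every $\theta>0$ the process
$$\exp\Big(\theta(Z-2\,\mathrm{OPT})-\frac{\theta^2}{8}\sum_{A\text{ closed}}r_A^2\Big)$$
is a nonnegative supermartingale that starts at 1. By the maximal inequality, $Z$ ever exceeds $\bar Z$ with probability at most $\exp(-\theta\eta\,\mathrm{OPT}+\theta^2R/8)$. Take $\theta=4\eta\,\mathrm{OPT}/R$. □

**Lemma 5.** *The probability that $Z\le\bar Z$ throughout the run and $G>\lambda\bar Z$ at its end is $\exp(-\Omega(k))$.*

*Proof.* Write $\gamma=G/\bar Z$, which never increases, and let $\gamma^*=\lambda e^{1+\lambda}$. Define
$$h(\gamma)=\begin{cases}1-\dfrac\lambda\gamma+\dfrac{\ln(\gamma/\lambda)}\gamma&\text{for }\lambda\le\gamma\le\gamma^*,\\[2mm] \beta_0&\text{for }\gamma\ge\gamma^*.\end{cases}$$
The two expressions agree at $\gamma^*$, and $h(\lambda)=0$. On $[\lambda,\gamma^*]$ we have $h'(\gamma)=(1+\lambda-\ln(\gamma/\lambda))/\gamma^2$, which decreases to 0. So $h$ is nondecreasing and concave. Moreover
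$$h(\gamma)+\gamma h'(\gamma)\ge1+1/\gamma, \tag{2}$$
with equality on $[\lambda,\gamma^*]$.

Call an iteration *active* if it starts with $\gamma>\lambda$ and $Z\le\bar Z$. Each of the $q-1$ iterations earns a *credit*. An iteration that is inactive, or is skipped because $L=S$, earns 1. Consider an active iteration that starts with $u$ open cells. It earns 0 if no cell closes. If $A$ closes, it earns
$$h(\gamma)+\gamma h'(\gamma)\min\{X,2\},\qquad\text{where }X=uG_A/G$$
and all quantities are evaluated at the start of the iteration. All credits lie in $[0,2+2/\lambda]$.

We first bound the expected credit of an active iteration from below. By Lemma 3, some cell closes with probability
$$\frac{G}{\sum_xD(x)}\ge(1-\eta)\frac{\gamma}{1+\gamma}.$$
Given that some cell closes, it is $A$ with probability $G_A/G$, so $\mathrm E[1/X]\le1$. Since $\min\{X,2\}\ge2-1/X$, we get $\mathrm E[\min\{X,2\}]\ge1$. By (2), the expected credit given the past is at least $1-\eta$. By Azuma's inequality, the total credit therefore exceeds $(1-2\eta)(q-1)$ with probability $1-\exp(-\Omega(k))$.

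Now suppose that the event in the lemma occurs. Then every iteration is active and ends with $\gamma>\lambda$. Consider the potential $\Psi=(u+1)h(\gamma)$. It does not increase when no cell closes. When $A$ closes, the new value of $\gamma$ is at most $\gamma(1-X/u)$. By concavity and monotonicity, the new potential is at most $u\,h(\gamma)-\gamma h'(\gamma)X$. In both cases $\Psi$ drops by at least the credit.

Since $0\le\Psi\le(m+1)\beta_0$, the total credit is at most $(m+1)\beta_0$. By (1), this is less than $(1-2\eta)(q-1)$ for large $k$. So the event has probability $\exp(-\Omega(k))$. □

*Proof of Theorem 2.* By Lemmas 4 and 5, with probability $1-\exp(-\Omega(k))$ the sampling ends with $Z\le\bar Z$ and $G\le\lambda\bar Z$. By Lemma 3, the set found in step 3 then has cost at most $(1+\lambda)\bar Z/(1-\eta)$. By (1), this is at most $c\cdot\mathrm{OPT}$. □

The usual way to reduce the number of centers is to move each point to its nearest landmark and cluster the weighted landmarks [7]. That multiplies $c$ by a constant. Clustering the vectors of landmark distances instead loses only an additive constant.

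**Proposition 6.** *Given a polynomial-time $\kappa$-approximation algorithm for metric $k$-median, step 3 can be replaced by a polynomial-time procedure, making no further queries, so that Theorem 2 holds with cost at most $(c+2\kappa)\mathrm{OPT}$.*

For example, local search gives any fixed $\kappa>3$ [3].

*Proof.* The pseudometric $\hat d(x,y)=\max_{l\in L}|d(x,l)-d(y,l)|$ is known to the algorithm, and $|D(x)-D(y)|\le\hat d(x,y)\le d(x,y)$. Run the approximation algorithm on $(S,\hat d)$. It returns centers $y_1,\dots,y_k$ of $\hat d$-cost at most $\kappa\cdot\mathrm{OPT}$.

Let $L'$ consist of a nearest landmark $l_j$ to each $y_j$. If $x$ is assigned to $y_j$, then
$$d(x,l_j)\le\hat d(x,y_j)+D(y_j)\le2\hat d(x,y_j)+D(x).$$
Sum over $x$. By Lemma 3, $\sum_xD(x)\le c\cdot\mathrm{OPT}$ on the event used in the proof of Theorem 2. □

## 4 Lower Bounds for All Algorithms

We now show that no algorithm has a lower threshold than Sample-and-Prune.

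**Theorem 7.** *Fix $c>2$, $\beta<\beta(c)$ and $\delta>0$. There is a constant $K$ such that the following holds for all sufficiently large $k$. For every algorithm making at most $\beta k$ queries, there is an instance with at most $Kk$ points on which it returns a $k$-clustering of cost at most $c\cdot\mathrm{OPT}$ with probability at most $\delta$.*

Since $\beta(c)\to\infty$ as $c\to2$, no constant number of queries per cluster gives a 2-approximation. The same construction gives a bound for each finite budget.

**Theorem 8.** *Let $k\ge3$ and $s\ge0$ be integers. For every algorithm making at most $k+s$ queries, the supremum of $\mathrm E[\Phi]/\mathrm{OPT}$ over all instances is at least*
$$2+2W\!\Big(\frac{k-2}{e(s+2)}\Big)-\frac4{s+2}.$$

For $s=0$ this is $2\ln k-O(\log\log k)$. The logarithmic ratio of [2] is therefore unavoidable with $k$ queries.

Both proofs use a random metric space that we call a *block*. Its parameters are positive integers $u$ and $z$ and a large even integer $N$. It has two kinds of points.

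- There are $(u+z)N$ *ordinary* points. A uniformly random labeling divides them into $u$ *groups* of size $N$ and $zN$ *loose* points. Half of the loose points are red and half are blue.
- There are $F=\lceil\sqrt N\rceil$ ordered pairs of *hubs*.

Each hub is *linked* to each loose point independently with probability $p=1/\ln N$. This defines the *null block*. To obtain the *planted block*, choose one pair of hubs uniformly at random and replace its links. Its first hub is linked to exactly the red points, and its second hub to exactly the blue points. The distances are as follows.

| pair of distinct points | distance |
|---|---|
| two points of the same group | $1/N$ |
| any other two ordinary points, or two hubs | 2 |
| a hub and a point linked to it | 1 |
| a hub and any other ordinary point | 3 |

This is a metric. Points of a group have identical distances to all points outside it. If two sides of a triangle have length 1, then the third joins two hubs or two loose points, and has length 2. No other triangle with sides in $\{1,2,3\}$ can violate the triangle inequality.

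In the planted block, take one median in each group, together with the two planted hubs. This gives a $(u+2)$-clustering of cost at most
$$zN+u+4F=(z+o(1))N. \tag{3}$$

We compare an algorithm with the following *urn process*. Start from $Y_0=u$. At each step let $Y_{t+1}=Y_t-1$ with probability $Y_t/(Y_t+z)$, and let $Y_{t+1}=Y_t$ otherwise. The next lemma says that an algorithm finds groups no faster than the urn does, and pays about 2 for each point it has not explained.

**Lemma 9.** *Fix $u,z,M$ and $\xi>0$, and let $N$ be sufficiently large. Consider any algorithm that makes a possibly random number $T\le M$ of queries to the planted block and partitions it into at most $M$ sets. Its run can be coupled with the urn process so that, with probability at least $1-\xi$, the partition costs at least $2N(Y_T+z-1-\xi)$.*

*Proof.* By conditioning on its coins, we may assume that the algorithm is deterministic. All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform over algorithms. By the Chernoff bound, with probability $1-o(1)$ every hub that is not planted has at most $2pzN=o(N)$ links.

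We first run the algorithm on the null block. Call an ordinary point *exposed* if it has been queried, shares a group with a queried point, or is linked to a queried hub. The transcript of queries and answers determines the set $U$ of unexposed ordinary points.

Condition on the transcript so far and on the labels of the exposed points. Every arrangement of the remaining labels on $U$ gives the transcript the same probability. Indeed, each loose point of $U$ contributes a factor $1-p$ for each queried hub, and the number of loose points in $U$ is fixed. So the arrangement on $U$ is uniformly random.

Let $y_t$ be the number of unexposed groups after $t$ queries. With probability $1-o(1)$, at most $M(1+2pzN)=o(N)$ loose points are ever exposed. As long as this bound holds, $|U|=(y_t+z-o(1))N$, and the next query exposes a new group with probability at most $y_t/(y_t+z)+o(1)$. When $y_t=Y_t$, we can therefore couple the next steps so that, except with probability $o(1)$, the urn decreases whenever $y_t$ does. Both processes decrease by at most one per step. Hence, with probability $1-o(1)$:

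(a) At the end of the run, $|U|\ge(Y_T+z-o(1))N$.

The output sets $C_j$ are determined by the transcript. Put $U_j=C_j\cap U$. The number of points of $U_j$ with a given label is hypergeometric, with variance $O(N)$. So, with probability $1-o(1)$:

(b) Each $U_j$ contains at most $|U_j|N/|U|+o(N)$ points of any one group, and its numbers of red and blue points differ by $o(N)$.

Statements (a) and (b) involve only the labeling, the transcript and the urn. By Lemma 10 below, we can couple the null and planted runs so that they have the same labeling and, with probability $1-o(1)$, the same transcript. So (a) and (b) hold for the planted run with probability $1-o(1)$.

Assume that they hold, and that every hub that is not planted has $o(N)$ links. We claim that every point $v$ of the planted block satisfies
$$\sum_{x\in U_j}d(x,v)\ge2|U_j|-\frac{2|U_j|N}{|U|}-o(N).$$
There are three cases.

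- If $v$ is ordinary, it is at distance 2 from all of $U_j$ except itself and its group. The claim follows from (b).
- If $v$ is a hub that is not planted, it is at distance 3 from all but $o(N)$ points of $U_j$.
- If $v$ is a planted hub, it is at distance 1 from the points of one color and at distance 3 from the rest of $U_j$. By (b), the sum is at least $2|U_j|-o(N)$.

Summing over $j$, the partition costs at least $2|U|-2N-o(N)$. Now apply (a). □

**Lemma 10.** *Fix $u,z,M$, a labeling, and a deterministic algorithm making at most $M$ queries. The distributions of its transcript on the null and planted blocks are at total variation distance $o(1)$, uniformly over labelings and algorithms.*

*Proof.* We may ignore repeated queries. Suppose that $j$ loose points have been queried. Call a pair of hubs *plausible* if neither hub has been queried, and their links to these $j$ points are the ones that planting the pair would produce. Put $\pi=p(1-p)$.

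Consider the null block. Initially all $F$ pairs are plausible. The links between an unqueried loose point and the unqueried hubs are independent of the transcript so far. So a query at a loose point keeps each plausible pair plausible independently with probability $\pi$. A query at a hub removes at most one pair, and a query in a group removes none. Since $F\pi^M\to\infty$, at most $M$ applications of Chebyshev's inequality show that, with probability $1-o(1)$, the run ends with at least $(1-o(1))F\pi^j$ plausible pairs.

Let $\tau$ be such a transcript, and let $P_0(\tau)$ be its probability on the null block. The transcript reveals exactly $2j$ link indicators of each plausible pair, and on the null block their values have probability $\pi^j$. Given that this pair is planted, $\tau$ thus has probability $\pi^{-j}P_0(\tau)$. Averaging over the choice of the planted pair, $\tau$ has probability at least $(1-o(1))P_0(\tau)$ on the planted block. This holds for a set of transcripts of $P_0$-probability $1-o(1)$, which proves the lemma. □

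It remains to analyze the urn.

**Lemma 11.** *Define $\lambda$ by $\lambda e^{1+\lambda}=u/z$, and let $\mu=1+1/\lambda$.*

1. *$\mathrm E[Y_{u+z}]\ge\lambda z-1$.*
2. *Fix $u/z$ and $\eta>0$. With probability tending to 1 as $u\to\infty$, every $t\ge0$ satisfies $t+\mu Y_t\ge u+(2+\lambda)z-\eta u$.*

*Proof.* Let $f(y)=1+z/\max\{y,\lambda z\}$ and $\Lambda(y)=\sum_{j=1}^yf(j)$. The function $f$ is nonincreasing and at most $\mu$. Therefore $\Lambda(y)\le\mu y$, and
$$\Lambda(u)\ge\int_0^uf(y)\,dy-\mu=u+z+z\ln\frac u{\lambda z}-\mu=u+(2+\lambda)z-\mu.$$
From a state $y\ge1$, the expected decrease of $\Lambda(Y_t)$ in one step is $f(y)\,y/(y+z)\le1$. From state 0 it is 0. So $t+\Lambda(Y_t)$ is a submartingale, and its increments are at most $\mu$ in absolute value.

Taking expectations at $t=u+z$ gives $\mu\,\mathrm E[Y_{u+z}]\ge(1+\lambda)z-\mu$, which is part 1. Part 2 is trivial for $t\ge u+(2+\lambda)z$. For the $O(u)$ smaller values of $t$ it follows from Azuma's inequality and a union bound. □

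*Proof of Theorem 8.* Use a planted block with $u=k-2$ and $z=s+2$. The algorithm makes $T\le u+z$ queries, so $Y_T\ge Y_{u+z}$. Apply Lemma 9 with $M=u+z$, compare with (3), and let $N\to\infty$ and $\xi\to0$. The supremum of the expected ratio is at least $2(\mathrm E[Y_{u+z}]+z-1)/z$. By Lemma 11 this is at least $2+2\lambda-4/z$, where $\lambda=W(u/(ez))$. □

For Theorem 7 we use many blocks of constant size. Part 2 of Lemma 11 is linear in $t$, so it can be summed over the blocks however the algorithm divides its queries among them.

*Proof of Theorem 7.* Choose $\lambda>c/2-1$ so that $\zeta=1/(\lambda e^{1+\lambda})$ is rational and $1+\zeta>\beta$. Then choose, in this order, a small $\eta>0$, a large $u$ for which $z=\zeta u$ is an integer, and a large $N$. None of these depends on $k$. Put $M=\lceil(u+z)/\eta\rceil$ and $\mu=1+1/\lambda$.

The instance consists of $m=\lfloor k/(u+2)\rfloor$ independent planted blocks and $k-m(u+2)$ isolated points. It has $O(k)$ points, and by (3),
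$$\mathrm{OPT}\le m(z+1)N.$$
Set all distances between different pieces to a common value larger than $c\,m(z+1)N$. In any $c$-approximation, each cluster then lies in a single piece together with its median. Since $1+\zeta>\max\{\beta,1\}$, for large $u$ and then large $k$, both $k$ and $\beta k$ are at most $m(u+z)$.

Let $T_i$ be the number of queries in block $i$. Let $k_i$ and $\Phi_i$ be the number of sets and the cost of the output partition restricted to that block. Call the block *lucky* if $T_i\le M$, $k_i\le M$, and
$$\frac{\Phi_i}{2N}<z-2+\frac{u+(2+\lambda)z-\eta u-T_i}{\mu}. \tag{4}$$

Once the other blocks are fixed, the algorithm is an algorithm for block $i$ alone. If it would exceed $M$ queries or $M$ sets in that block, stop it and return the trivial partition. Lemma 9 and part 2 of Lemma 11 then show that block $i$ is lucky with probability at most $\eta\delta$, provided $u$ and $N$ are large. By Markov's inequality, with probability at least $1-\delta$ at most $\eta m$ blocks are lucky.

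Suppose that this happens and that the output is a $c$-approximation. Then $\sum_iT_i$ and $\sum_ik_i$ are both at most $m(u+z)$. So at most $2\eta m$ blocks have $T_i>M$ or $k_i>M$, and at least $(1-3\eta)m$ blocks violate (4). Summing over these blocks,
$$\frac{\Phi}{2Nm}\ge(1-3\eta)\Big(z-2+\frac{u+(2+\lambda)z-\eta u}\mu\Big)-\frac{u+z}\mu\ge(1+\lambda)z-2-O(\eta z),$$
where the hidden constant depends only on $\lambda$. Hence
$$\frac{\Phi}{\mathrm{OPT}}\ge2(1+\lambda)-O(\eta)-O(1/z).$$
This exceeds $c$ for small $\eta$ and large $u$, a contradiction.

So the algorithm succeeds with probability at most $\delta$ on the random instance, and hence on some fixed instance. □

## 5 Stable Instances With Large Clusters

In the instances of Section 4, the loose points outnumber any one group many times over. The assumptions of [14] rule this out, and the overhead then drops from linear to logarithmic.

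**Theorem 12.** *Consider instances that have the $(1+\alpha,\epsilon)$-property and whose target clusters all have size at least $(4+51/\alpha)\epsilon n$. The algorithm is given $\alpha$ and $\epsilon$.*

1. *With $q=k+\lceil2\ln k+4\ln(1/\delta)\rceil$ queries and time $O(qn\log n)$, one can find a clustering that is $\epsilon$-close to the target with probability at least $1-\delta$.*
2. *For every $\alpha>0$ there is an $a>0$ such that, for all large $k$ and a suitable $\epsilon$, every algorithm making at most $k+a\ln k$ queries fails on some such instance with probability more than $1/2$.*

We use two facts from Section 3 of [14]. Let $b=(1+17/\alpha)\epsilon n$ and $d_{\rm crit}=\alpha\,\mathrm{OPT}/(17\epsilon n)$.

- There are $k$ disjoint *good sets*, each of size at least $2b$, that cover all but at most $b$ *bad* points. Each good set has diameter less than $2d_{\rm crit}$, and any two are more than $16d_{\rm crit}$ apart.
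- Call a good set *reached* if one of its points is at distance less than $2d_{\rm crit}$ from a landmark. If all good sets are reached, then the procedure Expand-Landmarks and the final reassignment step of [14] return an $\epsilon$-close clustering. They take time $O(|L|n\log n)$ and make no further queries.

In [14], each landmark is drawn uniformly from the $2b$ points furthest from $L$. We start with a larger pool and let it shrink.

*Proof of Theorem 12.* For part 1, when $t$ landmarks have been chosen, draw the next one uniformly from the $\lceil2b\rceil\max\{k-t,1\}$ points furthest from $L$. Ties are broken arbitrarily, and the distance to the empty set is infinite.

A landmark reaches at most one good set. So while some good set is unreached, at least $\max\{k-t,1\}$ are unreached. Every point in the pool is then at distance at least $2d_{\rm crit}$ from $L$, and so a good point in the pool lies in a good set that contains no landmark. It follows that all good sets are reached once $k$ good points have been drawn.

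Let $s=q-k$, and let $J$ be the number of bad points among the $q$ draws. Given the past, draw $t+1$ is bad with probability at most $1/(2\max\{k-t,1\})$. Hence
$$\mathrm E[2^J]\le(3/2)^s\prod_{j=1}^k\Big(1+\frac1{2j}\Big)\le(3/2)^s\sqrt{ek}.$$
By Markov's inequality, $\Pr[J\ge s+1]\le\sqrt k\,(3/4)^s\le\delta$. This proves part 1.

For part 2, fix a rational $z>0$ with $(1+\alpha)z<1/(4+51/\alpha)$. Take a block without hubs, with $k$ groups of size $N$ and $zN$ loose points, where $N$ is large compared with $k$. Let $\epsilon n=N/(4+51/\alpha)$. The target consists of the groups, with the loose points added arbitrarily.

We check the $(1+\alpha,\epsilon)$-property. We have $\mathrm{OPT}\le2zN+k$. A point that does not share a group with its median pays 2, unless it is itself that median. So in a $(1+\alpha)$-approximation there are at most $(1+\alpha)(zN+k/2)+k<\epsilon n$ such points. Since $\epsilon n<N$, every group contains a median, and hence exactly one. Matching each cluster with the group of its median misclassifies fewer than $\epsilon n$ points.

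As in the proof of Lemma 9, the labels of the unexposed points are uniformly arranged. With probability $1-o(1)$ as $N\to\infty$, the number of unexposed groups is at least the state of the urn with $Y_0=k$ and parameter $z$. The time that this urn takes to reach 1 is a sum of independent geometric variables. Its mean is $\sum_{j=2}^k(1+z/j)=k+z\ln k-O(1)$, and its variance is $O(\log k)$. By Chebyshev's inequality, with probability close to 1 at least two groups remain unexposed after $k+(z/2)\ln k$ queries.

By statement (b) in that proof, output cluster $j$ contains at most $|U_j|N/|U|+o(N)$ points of any unexposed group. Any matching therefore classifies at most $N+o(N)$ points of the unexposed groups correctly. So at least $N-o(N)>\epsilon n$ points are misclassified. Averaging over the labeling gives part 2 with $a=z/2$. □

## 6 Conclusion and Open Questions

We determined the number of one versus all queries per cluster that a $c$-approximate $k$-median clustering requires. It is $1+2e^{-c/2}/(c-2)$, and sampling by distance attains it. For stable instances with large clusters, the total number of queries is $k+\Theta(\log k)$.

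Our algorithm reaches the exact threshold with a pruning step that is exponential in $k$. We do not know whether a polynomial-time algorithm can avoid the additive loss in Proposition 6.

Our lower bounds use the fact that the algorithm must output a partition. An algorithm that only has to name $k$ centers can include points it has never queried, and its threshold may be lower. It would also be interesting to find the threshold for the $k$-means objective, in general metrics or in Euclidean space.
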